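# Learning From Disagreement: The Sample Complexity of the Game of Coding With an Unknown Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) commits to an acceptance threshold, and a rational adversary trades its chance of being accepted against the error it causes. When the adversary's utility is unknown, the best known scheme finds a $\lambda$-optimal threshold with probability $1-\delta$ in $O(\lambda^{-3}\ln\frac1{\lambda\delta})$ rounds. It records only whether each round was accepted.

We show that the size of the disagreement between the reports can be far more informative. Every log-concave honest noise has a critical threshold $\eta_c\in[2,8/3]$ above which all best responses have a deterministic magnitude, whatever the adversary's utility. Above $\eta_c$, we characterize the minimax number of rounds through a Rényi divergence of the honest noise. For uniform, truncated Gaussian and truncated Laplace noise, it is $\Theta(\lambda^{-2}+\lambda^{-1}\ln\frac1\delta)$. If the search range extends below $\eta_c$, or if only acceptances are recorded, it is $\Theta(\lambda^{-3}\ln\frac1\delta)$.

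## I. Introduction

Error correction works only when honest nodes outnumber adversarial ones, which an open decentralized system cannot guarantee. Such a system does, however, pay for accepted contributions, so an adversary has a reason to keep the data decodable. The *game of coding* [1], [2] builds on this incentive. Two nodes, one of them adversarial, report noisy copies $\mathbf y_1,\mathbf y_2$ of a value. The DC accepts if the reports are within a threshold $\eta$ that it announces in advance. Both players want acceptance, and they have opposite interests in the estimation error.

Computing the best threshold requires the adversary's utility. Akbari Nodehi, Moradi, and Maddah-Ali [3] showed how to learn the threshold instead. The error of a best response is a known function of its acceptance probability, so the DC can rank a grid of thresholds by counting acceptances. Their later work [4] treats cumulative regret and obtains $\tilde O(T^{2/3})$ in the worst case over Lipschitz utilities. In both models the DC receives the reports, but both algorithms keep only one bit per round.

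In this paper, we use the whole discrepancy $|\mathbf y_1-\mathbf y_2|$. The difficulty is that an unknown adversary chooses its distribution. We prove that above a critical threshold $\eta_c$, rationality forces this distribution to be a translate of the honest noise. For a search range $[a,b]$, with all parameters other than $\lambda$ and $\delta$ fixed, we obtain the last three rows below.

| Setting | Number of rounds |
|---|---|
| Scheme of [3] | $O(\lambda^{-3}\ln\frac1{\lambda\delta})$ |
| Acceptance bits only, any noise | $\Theta(\lambda^{-3}\ln\frac1\delta)$ |
| Log-concave noise, $a<\eta_c$ | $\Theta(\lambda^{-3}\ln\frac1\delta)$ |
| Log-concave density positive at its endpoints, $a\ge\eta_c$ | $\Theta(\lambda^{-2}+\lambda^{-1}\ln\frac1\delta)$ |

General methods for noisy Lipschitz optimization [5], [6] have cubic worst-case cost in one dimension. Faster estimation of a location at a jump of the density is classical [7]. Kleinberg, Slivkins, and Upfal [8, Sec. 4] used it in Lipschitz bandits, where a location model is assumed and not derived. We also borrow median elimination [9], sequential likelihood ratios [10], lower bounds that hide one good arm or bump [11], [8], and Matusita's affinity [12]. Divergences whose order depends on the error probability appear in binary testing [13]. Our contributions are the critical threshold, the construction of adversaries with prescribed responses, and the matching bounds.

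Section II formulates the problem, and Section III collects the known facts that we use. Section IV states the results, and Section V proves them.

**Notation.** Random variables are in boldface, $x_+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$.

## II. Problem Formulation

Let $\mathbf u$ be uniform on $[-M,M]$. The honest node reports $\mathbf u+\mathbf n_h$ and the adversary reports $\mathbf u+\mathbf n_a$, where $\mathbf u,\mathbf n_h,\mathbf n_a$ are independent. The DC does not know which node is which. We normalize the noise bound $\Delta$ of [3] to one. The honest noise has a known symmetric density $f$ supported on $[-1,1]$, and its distribution function is strictly increasing there. The adversary chooses the law $g$ of $\mathbf n_a$, which may have atoms [2].

The DC commits to $\eta\in[a,b]$, where $2\le a<b$, and accepts if $|\mathbf y_1-\mathbf y_2|\le\eta$. Let $\mathsf{PA}(g,\eta)$ be the probability of acceptance. Only laws with $\mathsf{PA}>0$ are considered. Let $\mathsf{MSE}(g,\eta)$ be the mean squared error of the DC's estimate of $\mathbf u$, given acceptance.

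Two estimators appear in the literature: the midpoint $(\mathbf y_1+\mathbf y_2)/2$ in [2], and the minimum mean squared error (MMSE) estimator in [1], [3]. Their error curves agree in the limit of the standing assumption $M\gg1$. We use the midpoint unless stated otherwise. Theorems 1 and 3 cover the MMSE estimator.

The DC's utility $\mathsf Q_{\mathsf{DC}}(\mathsf{MSE},\mathsf{PA})$ is non-increasing in its first argument and non-decreasing in its second. The adversary's utility $\mathsf Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$ is strictly increasing in both, and is unknown to the DC. As in [3], the adversary is myopic. It answers $\eta$ with a best response $g_\eta$ that is worst for the DC. Let $\alpha(\eta)$ and $\mathsf U(\eta)$ be the resulting acceptance probability and DC utility, and let $\mathsf U^*=\sup_{[a,b]}\mathsf U$.

In each round the DC picks a threshold and observes a fresh pair of reports. After at most $T$ rounds, it must output $\hat\eta$ with
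$$\Pr\big(\mathsf U^*-\mathsf U(\hat\eta)>\lambda\big)<\delta. \tag{1}$$

## III. Preliminaries

Let $c_\eta(\alpha)$ be the largest error that the adversary can cause subject to $\mathsf{PA}\ge\alpha$. For either estimator, a best response has error $c_\eta(\alpha(\eta))$ [1], [2]. Hence
$$\mathsf U(\eta)=\mathsf V_\eta(\alpha(\eta)),\qquad \mathsf V_\eta(\alpha)\triangleq\mathsf Q_{\mathsf{DC}}(c_\eta(\alpha),\alpha), \tag{2}$$
where $\mathsf V_\eta$ is known and non-decreasing.

Let $\bar F(x)=\Pr(\mathbf n_h\ge x)$. For $q\in[0,1]$, let $x_q\in[-1,1]$ solve $\bar F(x_q)=q$, and define
$$h_\eta(q)\triangleq\int_{x_q}^1(y+x_q+\eta)^2f(y)\,dy .$$
Let $h^*_\eta$ be the concave envelope of $h_\eta$. For the midpoint estimator, [2, Theorem 2 and Algorithm 2] gives
$$c_\eta(\alpha)=\frac{h_\eta^*(\alpha)}{4\alpha}. \tag{3}$$
This value is attained by the following law $g_{\eta,\alpha}$. Let $q_1\le\alpha\le q_2$ be the nearest points at which $h_\eta=h_\eta^*$. The noise has a uniform sign and magnitude $\eta+x_{q_1}$ or $\eta+x_{q_2}$, with weights that make $\mathsf{PA}=\alpha$.

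For the MMSE estimator, [1] gives (see [3, Eq. (6)])
$$c_\eta(\alpha)\ge\frac{h^*_\eta(\alpha)}{4\alpha}-\xi,\qquad \xi\triangleq\frac{(b^2+4)(b+2)}{M}. \tag{4}$$

## IV. Main Results

We keep the two assumptions of [3].

- **(A1)** $[a,b]$ splits into intervals of length at least $d$, and $\mathsf U$ is $L$-Lipschitz on the interior of each. At an endpoint of these intervals, $\mathsf U$ is at most its larger one-sided limit.
- **(A2)** Each $\mathsf V_\eta$ is $\ell$-Lipschitz on $[0,1]$.

The last clause of (A1) excludes isolated spikes, and is implicit in [3, Lemma 1]. Define
$$\epsilon\triangleq\frac\lambda\ell,\qquad N\triangleq(b-a)\max\Big\{\frac L\lambda,\frac1d\Big\},\qquad\Lambda\triangleq\ln\frac1\delta .$$
We assume $\epsilon\le1/8$, $\delta\le1/16$, and $N\ge64$, which holds for all small $\lambda$ and $\delta$. In this notation, [3, Theorem 1] uses $O(N\epsilon^{-2}\ln(N/\delta))$ rounds.

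**Definition 1.** $T^*$ is the least $T$ such that, for every $M$ and every $\mathsf Q_{\mathsf{DC}}$ satisfying (A2), some algorithm achieves (1) within $T$ rounds against every adversary satisfying (A1). $T^*_{\rm acc}$ is the same quantity for algorithms that see only the acceptance bits.

Our candidates are $\eta_i=a+(b-a)(i-\frac12)/n$ for $i\in[n]$, where $n=\lfloor2N\rfloor+1$. The first procedure is a form of median elimination [9].

> **Algorithm 1: Elimination on a candidate set $\mathcal S$**
>
> For $r=1,2,\dots$, while $|\mathcal S|>1$:
> 1. For each $\eta\in\mathcal S$, use fresh rounds to compute an estimate $\hat\alpha(\eta)$ that is within $2^{-r}\epsilon/8$ of $\alpha(\eta)$, except with probability $p_r=2^{-r}\delta/200$.
> 2. Keep the $\lceil|\mathcal S|/16\rceil$ candidates with the largest $\mathsf V_\eta(\hat\alpha(\eta))$.
>
> Output the remaining candidate.

**Theorem 1.** *For every $f$ and $[a,b]$, we have $T^*_{\rm acc}=\Theta(N\Lambda/\epsilon^2)$, with absolute constants. The upper bound is attained by Algorithm 1 with acceptance frequencies, and it also holds for the MMSE estimator.*

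Thus counting acceptances can improve on [3] by a logarithm and no more. To go further, let $f$ be log-concave, and take its version that is continuous on $[-1,1]$.

**Definition 2.** The *critical threshold* is $\eta_c\triangleq\min\{\eta\ge2: h_\eta\text{ is concave}\}$. For $0<\gamma<1$ and $0\le s\le\frac12$, let
$$\rho_\gamma(s)\triangleq-\ln\int f(x)^{1-\gamma}f\Big(x-\frac{s}{f(0)}\Big)^{\gamma}dx,\qquad D_\gamma(s)\triangleq\frac{\rho_\gamma(s)}\gamma .$$

Here $D_\gamma$ is the Rényi divergence of order $1-\gamma$ between $f$ and its translate. Given discrepancies $\mathbf x_1,\dots,\mathbf x_j$, that is, values of $|\mathbf y_1-\mathbf y_2|$ at one threshold, write $\mathcal L_j(v)=\prod_{i\le j}f(\mathbf x_i-v)$.

> **Algorithm 2: Learning from discrepancies**
>
> Set $\gamma=1/\min\{N,\Lambda\}$, $\rho=\rho_\gamma(\epsilon/8)$, $t=\epsilon/(8f(0))$, and $B=\ln(16/\delta^2)$.
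> 1. For each candidate $\eta$, commit to $\eta$ until some $v$ satisfies
> $$\mathcal L_j(v)>e^B\max\{\mathcal L_j(v-t),\mathcal L_j(v+t)\}.$$
> Set $\hat\alpha(\eta)=\bar F(v-\eta)$. If this step has not finished after $T_1=\lceil(n\gamma B+3n+4\Lambda)/\rho\rceil$ rounds in total, stop and output $a$.
> 2. Keep the $\lceil\delta n\rceil$ candidates with the largest $\mathsf V_\eta(\hat\alpha(\eta))$.
> 3. Run Algorithm 1 on them. In stage $r$, use $j=\lceil2\cdot4^r\ln(2/p_r)/\rho\rceil$ rounds per candidate, and set $\hat\alpha(\eta)=\bar F(v-\eta)$ for a maximizer $v$ of $\mathcal L_j$.

The following theorem is the main result.

**Theorem 2.** *Let $f$ be log-concave. Then $2\le\eta_c\le8/3$, and the following hold.*

*(i) If $a\ge\eta_c$, then with $\gamma=1/\min\{N,\Lambda\}$ and an absolute constant $C$,*
$$\frac{N\Lambda}{1024\,D_\gamma(4\epsilon)}\le T^*\le\frac{C\,N\Lambda}{D_\gamma(\epsilon/8)}.$$
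*Algorithm 2 attains the upper bound.*

*(ii) If $a<\eta_c$, then $T^*=\Theta(N\Lambda/\epsilon^2)$ once $N$ and $1/\epsilon$ are large enough. The constants depend only on $f,a,b$.*

**Corollary 1.** *Let $f$ be log-concave and $a\ge\eta_c$. If $f(1)>0$, then*
$$T^*=\Theta\Big(\frac\ell\lambda\Big[\frac{L(b-a)}\lambda+\frac{b-a}d+\ln\frac1\delta\Big]\Big),$$
*with constants depending only on $f(1)/f(0)$. If $f(x)\propto(1-x^2)^\beta$ with $0<\beta<1$, then $T^*=\Theta((N+\Lambda)/\epsilon^{1+\beta})$, with constants depending only on $\beta$.*

**Remark 1.** Lemma 2 gives $\eta_c=2$ for $f\propto e^{-x^2/(2s^2)}$ with $s^2\le5/7$, and for $f\propto e^{-|x|/s}$ with $s\le1$. For these noises, the exponent of $1/\lambda$ drops from three to two on every range allowed in [3]. For uniform noise $\eta_c=8/3$, so the exponent is two if $a\ge8/3$ and three otherwise.

The upper bound carries over to the estimator used in [3].

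**Theorem 3.** *Let $f$ be log-concave and $a\ge\eta_c$. With the MMSE estimator, Algorithm 2 achieves (1) within the same number of rounds for all $M\ge M_0$. Here $M_0$ depends only on $f,a,b,N,\epsilon,\delta$. If $f(1)>0$, it is polynomial in $N$, $1/\epsilon$, and $1/\delta$.*

The same structure also improves the worst-case regret bound of [4].

**Theorem 4.** *Let $f$ be log-concave with $f(1)>0$, let $a\ge\eta_c$, and let $\mathsf U$ be $L$-Lipschitz. For each $T\ge2$, some policy has expected cumulative regret $O(\sqrt{T\ln T})$ relative to $\mathsf U^*$ over $T$ rounds.*

**Remark 2.** The lower bounds and Theorem 4 are proved for the midpoint estimator. We do not determine the complexity for the MMSE estimator when $M$ is fixed and $\lambda\to0$. Nor do we determine $T^*$ for noise that is not log-concave.

## V. Proof of Main Results

### A. Quantization and elimination

**Lemma 1.**

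(a) Some candidate has utility at least $\mathsf U^*-\lambda/2$.

(b) Suppose that each utility in $\mathcal S$ is estimated within $\zeta$, except with probability $p$, and the top $\lceil\theta|\mathcal S|\rceil$ candidates are kept. Then the best utility drops by at most $2\zeta$, except with probability $p+p/\theta$.

(c) Algorithm 1 loses at most $\lambda/4$ relative to the best element of $\mathcal S$, except with probability $\delta/10$. If each estimate in stage $r$ takes $O(W4^r\ln(2/p_r))$ rounds, the total is $O(|\mathcal S|W\Lambda)$.

*Proof.* (a) Let $\eta$ be interior to a piece. The piece contains an open interval with endpoint $\eta$ and length $\min\{\lambda/(2L),d/2\}>(b-a)/n$. This interval contains a candidate, whose utility is at least $\mathsf U(\eta)-\lambda/2$. By (A1), $\mathsf U^*$ is the supremum over such $\eta$.

(b) By Markov's inequality, outside an event of probability $p+p/\theta$, the best candidate is estimated accurately and fewer than $\theta|\mathcal S|$ estimates are inaccurate. So some kept candidate has an accurate estimate. If the best candidate is dropped, this kept candidate has at least as large an estimate, and so its utility is within $2\zeta$ of the best.

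(c) By (b) and (A2), stage $r$ loses at most $2^{-r}\lambda/4$, except with probability $17p_r$. Summing over $r$ gives the first claim. If stage $r$ is run, it has $\lceil16^{1-r}|\mathcal S|\rceil\le2\cdot16^{1-r}|\mathcal S|$ candidates, where $\mathcal S$ is the initial set. The total cost is therefore $O(|\mathcal S|W\sum_r4^{-r}(\Lambda+r))$. ∎

By Hoeffding's inequality, acceptance frequencies allow $W=\epsilon^{-2}$. This proves the upper bound in Theorem 1 for both estimators.

### B. The critical threshold

**Lemma 2.** Let $f$ be log-concave. Then $\eta_c$ exists and is at most $8/3$. For $\eta\ge\eta_c$ and $0<q<q'<1$,
$$h_\eta'(q)-h_\eta'(q')\ge\frac{4(\eta-\eta_c)}{f(0)}(q'-q). \tag{5}$$
Moreover, $\eta_c=8/3$ for uniform noise, and $\eta_c=2$ if $(\ln f)'\ge1$ almost everywhere on $(-1,-5/7)$.

*Proof.* For $x\in(-1,1)$, let $w=\eta+2x\ge0$ and
$$R(x)=\int_0^\infty\frac{f(x+y)}{f(x)}dy,\qquad S(x)=\int_0^\infty y\frac{f(x+y)}{f(x)}dy .$$
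Both are non-increasing, by log-concavity. Differentiating $h_\eta$ gives $h_\eta'(q)=G_\eta(x_q)$, where
$$G_\eta=w^2-2wR-2S .$$
Since $x_q$ decreases in $q$, the function $h_\eta$ is concave exactly when $G_\eta$ is non-decreasing.

The functions $f,R,S$ are locally Lipschitz on $(-1,1)$. With $\sigma=f'/f$, we have $R'=-1-\sigma R$ and $S'=-R-\sigma S$ almost everywhere. Thus
$$G_\eta'=4(w-R)-2wR'-2S'=6w-2R+2\sigma(wR+S). \tag{6}$$

For $x\ge0$, we have $R\le1<w$, so the first expression in (6) is positive. For $x<0$, we have $\sigma\ge0$, and
$$R-\sigma S\overset{(a)}\le\int_0^{1-x}(1-\sigma y)_+e^{\sigma y}dy\overset{(b)}\le1-x,$$
where (a) uses $f(x+y)\le f(x)e^{\sigma y}$, and (b) uses $1-v\le e^{-v}$. The second expression in (6) then gives
$$G_\eta'(x)\ge6\eta-2+14x\qquad(x<0). \tag{7}$$
Hence $h_{8/3}$ is concave. Concavity survives pointwise limits, so the minimum defining $\eta_c$ exists. For uniform noise, (7) is an equality, and its right side is negative near $x=-1$ whenever $\eta<8/3$.

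Now let $\eta=2$. Inequality (7) handles $-5/7\le x<0$. For smaller $x$, note that $S/R=\mathbb E[\mathbf n_h\mid\mathbf n_h\ge x]-x\ge-x$, so $wR+S\ge(2+x)R\ge R$. If $\sigma\ge1$ there, then (6) gives $G_2'\ge0$.

Finally,
$$G_\eta-G_{\eta_c}=(\eta-\eta_c)(\eta+\eta_c+4x-2R).$$
Both $G_{\eta_c}$ and $-R$ are non-decreasing, and $x_q-x_{q'}\ge(q'-q)/f(0)$. This gives (5). ∎

**Lemma 3.** Let $f$ be log-concave and $\eta>\eta_c$. For any law $g$, put $\mathbf z=|\mathbf n_a|$, $\mathbf q=\bar F(\mathbf z-\eta)$, and $\alpha=\mathsf{PA}(g,\eta)$. Then $\mathbb E\mathbf q=\alpha$, and the midpoint error satisfies
$$h_\eta(\alpha)-4\alpha\,\mathsf{MSE}(g,\eta)\ge\frac{2(\eta-\eta_c)}{f(0)}\operatorname{Var}(\mathbf q)+\mathbb E(\eta-1-\mathbf z)_+ . \tag{8}$$
Consequently, under every best response, the discrepancy has density $f(\cdot-z)$, where $z=\eta+x_\alpha$.

*Proof.* By symmetry of $f$, we may take $\mathbf n_a=\mathbf z$. The reports are then accepted exactly when $\mathbf n_h\ge\mathbf z-\eta$, so $\alpha=\mathbb E\mathbf q$. The squared error is $(\mathbf z+\mathbf n_h)^2/4$. Considering $\mathbf z$ below, inside, and above $[\eta-1,\eta+1]$, we get
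$$4\alpha\,\mathsf{MSE}=\mathbb Eh_\eta(\mathbf q)-\mathbb E\big((\eta-1)^2-\mathbf z^2\big)_+ .$$
Inequality (8) follows from the strong concavity (5) and from $\eta-1+\mathbf z\ge1$.

For a best response, the left side of (8) vanishes by (3). So $\mathbf q=\alpha>0$ and $\mathbf z\ge\eta-1$ almost surely, which forces $\mathbf z=z$. Since $z\ge1$, the discrepancy equals $z-\operatorname{sgn}(\mathbf n_a)\mathbf n_h$. ∎

### C. Upper bounds

**Lemma 4.** Let $f$ be log-concave, $0<s\le\frac12$, and $0<\gamma\le\gamma'\le\frac12$.

(a) $\rho_\gamma(s)$ is non-decreasing in $s$, and is unchanged if the shift is reversed.

(b) $\rho_\gamma(s)\le\rho_{\gamma'}(s)$ and $D_\gamma(s)\ge D_{\gamma'}(s)$.

(c) $\bar F(1-s/f(0))\le\rho_\gamma(s)\le-\ln(1-s)\le2s$.

(d) $\rho_{1/2}(s)\le2\cdot4^r\rho_{1/2}(2^{-r}s)$ for every integer $r\ge1$.

*Proof.* (a) Marginals of log-concave functions are log-concave [14], so $\rho_\gamma$ is convex in the shift. It is also even, nonnegative, and zero at zero.

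(b) The map $\gamma\mapsto\rho_\gamma(s)$ is nonnegative, and it is concave by Hölder's inequality. It is symmetric about $\frac12$ because $f$ is symmetric. Both claims follow.

(c) Each of the two densities gives mass $1-\bar F(1-s/f(0))$ to their common support. Hölder's inequality gives the lower bound. Their pointwise minimum has integral $\Pr(|\mathbf n_h|\ge s/(2f(0)))\ge1-s$, which gives the upper bound.

(d) The Hellinger distance $H(s)=(1-e^{-\rho_{1/2}(s)})^{1/2}$ satisfies $H(s)\le2^rH(2^{-r}s)$, by the triangle inequality. By (c), $H^2\le\frac12$, so $H^2\le\rho_{1/2}\le2H^2$. ∎

**Lemma 5.** Let the discrepancies be i.i.d. with log-concave density $f(\cdot-z)$.

(a) A maximizer $v$ of $\mathcal L_j$ satisfies $\Pr(|v-z|\ge s/f(0))\le2e^{-j\rho_{1/2}(s)}$.

(b) The rule in Step 1 of Algorithm 2, run without a budget, returns $v$ with $\Pr(|v-z|\ge t)\le\delta^2/8$.

(c) Its stopping time $\boldsymbol\tau$ satisfies $\Pr(\rho\boldsymbol\tau>y)\le e^{\gamma B+1-y}$ for all $y\ge0$.

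*Proof.* The function $\ln\mathcal L_j$ is concave, and it is almost surely finite at $z$.

(a) If $v\ge z+s/f(0)$, then $\mathcal L_j(z+s/f(0))/\mathcal L_j(z)\ge1$. The square root of this ratio has mean $e^{-j\rho_{1/2}(s)}$. Apply Markov's inequality, and treat the other side in the same way.

(b) Suppose the rule stops at time $j$ with $v\ge z+t$. By concavity,
$$\frac{\mathcal L_j(z+t)}{\mathcal L_j(z)}\ge\frac{\mathcal L_j(v)}{\mathcal L_j(v-t)}>e^B .$$
The left side is a nonnegative supermartingale in $j$ that starts at one. By Ville's inequality, it ever exceeds $e^B$ with probability at most $e^{-B}=\delta^2/16$. The case $v\le z-t$ is symmetric.

(c) If $\boldsymbol\tau>j$, then $v=z$ fails the test at time $j$. So $\mathcal L_j(z\pm t)/\mathcal L_j(z)\ge e^{-B}$ for one choice of sign. The $\gamma$-th power of each ratio has mean $e^{-j\rho}$, and hence $\Pr(\boldsymbol\tau>j)\le2e^{\gamma B-j\rho}$. Take $j=\lfloor y/\rho\rfloor$, and note that $\rho+\ln2<1$ by Lemma 4(c). ∎

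We now prove the upper bound in Theorem 2(i). All candidates exceed $\eta_c$, so Lemma 3 applies to each, and $\alpha(\eta)=\bar F(z-\eta)$. Since $\bar F$ is $f(0)$-Lipschitz, an error of $s/f(0)$ in $z$ causes an error of at most $s$ in $\alpha(\eta)$.

By Lemma 5(c), $\rho$ times the total duration of Step 1 is stochastically dominated by $n(\gamma B+1)+\sum_{i\le n}\mathbf e_i$, where the $\mathbf e_i$ are independent unit exponentials. Since $\mathbb Ee^{\mathbf e_i/2}=2$,
$$\Pr\Big(\sum_i\mathbf e_i>2n+4\Lambda\Big)\le2^ne^{-n-2\Lambda}\le\delta^2 .$$
So the budget $T_1$ is exceeded with probability at most $\delta^2$.

By Lemmas 5(b) and 1(b), Step 2 loses at most $\lambda/4$, except with probability $\delta^2/8+\delta/8$. By Lemma 4(b) and (d), $\rho_{1/2}(2^{-r}\epsilon/8)\ge\rho/(2\cdot4^r)$. Lemma 5(a) then shows that the estimates in Step 3 meet the requirement of Algorithm 1. So Step 3 loses at most $\lambda/4$, except with probability $\delta/10$. Together with Lemma 1(a), this gives
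$$\Pr\big(\mathsf U^*-\mathsf U(\hat\eta)>\lambda\big)<\delta/2. \tag{9}$$

The number of rounds is at most $T_1+O(\lceil\delta n\rceil\Lambda/\rho)$. We have $n\le3N$, $B\le3\Lambda$, $\delta\Lambda\le1$, and $\gamma N\Lambda=\max\{N,\Lambda\}$. The total is therefore
$$O\big(\max\{N,\Lambda\}/\rho\big)=O\big(N\Lambda/D_\gamma(\epsilon/8)\big).$$

*Proof of Theorem 3.* Fix a candidate $\eta$ and a best response for the MMSE estimator, and use the notation of Lemma 3. We have $\mathbf z<\eta+1$ almost surely. Otherwise, conditioning $g$ on this event would raise $\mathsf{PA}$ without changing the error given acceptance. It follows that $\mathbf z=\eta+x_{\mathbf q}-(\eta-1-\mathbf z)_+$.

The midpoint error is at least the MMSE, so by (4) the left side of (8) is at most $4\xi$. Since $\eta-\eta_c\ge(b-a)/(2n)$, we obtain
$$\operatorname{Var}(\mathbf q)\le\frac{4nf(0)\xi}{b-a},\qquad\mathbb E|\mathbf z-\eta-x_\alpha|\le\mathbb E|x_{\mathbf q}-x_\alpha|+4\xi .$$
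The map $q\mapsto x_q$ is bounded and uniformly continuous. So the last bound tends to zero as $M\to\infty$, uniformly over adversaries and candidates. If $f(1)>0$, the map is $1/f(1)$-Lipschitz, and the bound is $O(\sqrt{n/M})$.

Translates of $f$ at distance $y$ differ by at most $f(0)y$ in total variation. Let $T$ be the round bound of Algorithm 2. For $M\ge M_0$, the law of each discrepancy is within $\delta/(2T)$ of $f(\cdot-\eta-x_{\alpha(\eta)})$. The proof of (9) used only these ideal laws, (2), (A1), and (A2). Coupling the rounds adds at most $\delta/2$ to the failure probability. ∎

*Proof of Theorem 4.* Use the same grid with $n=\lceil\sqrt{T/\ln T}\rceil$. For a candidate with $j\ge1$ samples, let $\mathbf v_j=\max_{i\le j}\mathbf x_i-1$. By Lemma 3, $\mathbf v_j\le z$, and
$$\mathbb E(z-\mathbf v_j)\le\int_0^\infty(1-f(1)y)_+^j\,dy=\frac1{f(1)(j+1)} .$$
The index $\mathsf V_\eta(\bar F(\mathbf v_j-\eta))$ lies between $\mathsf U(\eta)$ and $\mathsf U(\eta)+\ell f(0)(z-\mathbf v_j)$.

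Play every candidate once, and afterwards play one with the largest index. Such a play loses at most $\ell f(0)(z-\mathbf v_j)$ against the best candidate. Summing over all candidates and all $j<T$ bounds the expected regret by
$$\frac{TL(b-a)}{2n}+nL(b-a)+n\ell\frac{f(0)}{f(1)}\ln T=O(\sqrt{T\ln T}).\qquad∎$$

### D. Lower bounds

A hard instance must come from a legitimate adversary. The next lemma shows that the responses can be prescribed, for any $f$.

**Lemma 6.** Let $\mathcal C\subset[a,b]\times(0,1]$ be compact, with a nonempty section $\mathcal C_\eta$ at each $\eta\in[a,b]$. There is a continuous $\mathsf Q_{\mathsf{AD}}$, strictly increasing in both arguments, whose best responses to $\eta$ are exactly the laws with $\mathsf{PA}\in\mathcal C_\eta$ and $\mathsf{MSE}=c_\eta(\mathsf{PA})$.

*Proof.* The function $h_\eta(q)$ is jointly continuous, and for $q>0$ it increases strictly and without bound in $\eta$. Since $h_\eta^*(\alpha)$ is the largest average of two values of $h_\eta$ with mean argument $\alpha$, the same holds for $c_\eta(\alpha)$.

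Also, $c_\eta$ is strictly decreasing in $\alpha$. Indeed, it is non-increasing by concavity of $h^*_\eta$. If it took a value twice, then $h_\eta^*$ would be linear near zero, with slope at least $\lim_{q\to0}h_\eta(q)/q=(\eta+2)^2$. This is impossible, because $h_\eta(q)<(\eta+2)^2q$ for all $q>0$.

For $\eta<2$, set $c_\eta=c_2+\eta-2$. For $p=(v,\alpha)\in\mathbb R\times(0,1]$, let $e(p)$ be the unique real $\eta$ with $c_\eta(\alpha)=v$. Then $e$ is continuous and strictly increasing in both coordinates. Let $\Gamma=\{(c_\eta(\alpha),\alpha):(\eta,\alpha)\in\mathcal C\}$, and define
$$\mathsf Q_{\mathsf{AD}}(p)=e(p)+\max_{p'\in\Gamma}\big[2e(p\wedge p')-e(p')\big],$$
where $\wedge$ is the coordinatewise minimum. This function is continuous and strictly increasing.

We have $2e(p\wedge p')\le e(p)+e(p')$, with equality only for $p=p'$. So $\mathsf Q_{\mathsf{AD}}\le2e$, with equality exactly on $\Gamma$. Every pair that is feasible at threshold $\eta$ has $e(p)\le\eta$. The maximum utility is therefore $2\eta$, and it is attained exactly at the stated pairs. ∎

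**Lemma 7.** Let $I_1,\dots,I_m$ be disjoint sets of thresholds, with $m\ge8$. In environment $i$, the observation at $\eta$ has law $Q_\eta$ if $\eta\in I_i$, and law $P_\eta$ otherwise. Let $\Lambda'\ge2$ and $\gamma'=1/\min\{m,\Lambda'\}$. Suppose that $D>0$ and
$$\int dP_\eta^{1-\gamma'}dQ_\eta^{\gamma'}\ge e^{-\gamma'D}\qquad\text{for all }\eta\in\textstyle\bigcup_iI_i .$$
If a $T$-round algorithm outputs a point of $I_i$ with probability at least $1-e^{-\Lambda'}$ in each environment $i$, then $T\ge m\Lambda'/(64D)$.

*Proof.* Let $\mathbb P_i$ be the law of the transcript, including the output, in environment $i$. Let $\mathbb P_0$ be its law when every observation follows $P_\eta$.

The algorithm's own choices have the same conditional law in all environments. So a weighted geometric mean of transcript densities factors over rounds. Normalizing each observation factor yields a probability law. Hence the integral of the geometric mean is at least the infimum, over transcripts, of the product of the normalizers.

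*Case 1: $\Lambda'\ge m$.* Take the geometric mean of $\mathbb P_1,\dots,\mathbb P_m$. A threshold lies in at most one $I_i$, so each normalizer is at least $e^{-D/m}$. For $j\ge2$, let $\mathcal E_j$ be the event that the output is in $I_j$, and let $\mathcal E_1$ be the complement of their union. Then
$$e^{-TD/m}\le\int\prod_id\mathbb P_i^{1/m}\overset{(a)}\le\sum_j\prod_i\mathbb P_i(\mathcal E_j)^{1/m}\overset{(b)}\le me^{-\Lambda'(1-1/m)}\overset{(c)}\le e^{-\Lambda'/2},$$
where (a) is Hölder's inequality, (b) uses $\mathbb P_i(\mathcal E_j)\le e^{-\Lambda'}$ for $i\ne j$, and (c) uses $\Lambda'\ge m\ge8$. So $T\ge m\Lambda'/(2D)$.

*Case 2: $\Lambda'<m$.* Let $k=\lfloor8T/m\rfloor$. In any run, at most $m/8$ of the sets are visited more than $k$ times, and at most one contains the output. So for some $i$, the event
$$\mathcal E=\{I_i\text{ is visited at most }k\text{ times, and the output is not in }I_i\}$$
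has $\mathbb P_0(\mathcal E^c)\le1/4$.

Let $\mathbb P'$ follow environment $i$ through the first $k$ visits to $I_i$, and use $P_\eta$ afterwards. Then $\mathbb P'(\mathcal E)=\mathbb P_i(\mathcal E)\le e^{-\Lambda'}$. For the pair $\mathbb P_0,\mathbb P'$, at most $k$ normalizers differ from one. Applying Hölder's inequality on $\mathcal E$ and on $\mathcal E^c$, with $\gamma'=1/\Lambda'\le\frac12$, gives
$$e^{-kD/\Lambda'}\le\int d\mathbb P_0^{1-\gamma'}d\mathbb P'^{\,\gamma'}\le e^{-1}+\tfrac12<e^{-1/8}.$$
Thus $8T/m\ge k\ge\Lambda'/(8D)$. ∎

We now build the hard instances. Take $\mathsf Q_{\mathsf{DC}}=\ell\cdot\mathsf{PA}$, which satisfies (A2). Fix an interval $I\subseteq[a,b]$ and a level $\alpha_0\in(0,1-2\epsilon]$. Pack $I$ with consecutive open cells of width $4(b-a)/N=4\min\{\lambda/L,d\}$, and discard the first and the last. This leaves cells $I_1,\dots,I_m$, where
$$\frac{|I|N}{4(b-a)}-3\le m\le N.$$

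If $L/\lambda\ge1/d$, let $\phi_i$ be the symmetric tent of height one on $I_i$. Otherwise, let $\phi_i$ be the indicator of $I_i$. Apply Lemma 6 to the closure of the graph of $\alpha_i=\alpha_0+2\epsilon\phi_i$. At a jump, the tie is broken against the DC, which selects the lower value $\alpha_0=\alpha_i(\eta)$. So $g_{\eta,\alpha_i(\eta)}$ is a valid response at every $\eta$, and we let adversary $i$ play it. The utility $\mathsf U=\ell\alpha_0+2\lambda\phi_i$ satisfies (A1), and every $\lambda$-optimal threshold lies in $I_i$.

Next we reduce the reports to the discrepancy. Given the noises, the midpoint of the reports is within $(b+2)/(4M)$ of the uniform law on $[-M,M]$ in total variation. For a $T$-round algorithm, take $M\ge T(b+2)/\delta$. Replacing the midpoints by independent uniform variables then leaves a failure probability of at most $2\delta$. The sign of $\mathbf y_1-\mathbf y_2$ is uniform and independent of its magnitude. So Lemma 7 applies to the laws of the discrepancy, with
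$$\Lambda'=\ln\frac1{2\delta}\ge\max\{2,\Lambda/2\}.$$

It remains to choose $I$ and $\alpha_0$, and to bound $D$. We use the standard facts that a Rényi divergence of order below one obeys data processing and is at most the $\chi^2$ divergence.

*Lower bound in Theorem 1.* Take $I=[a,b]$ and $\alpha_0=\frac12$, so that $m\ge N/8\ge8$. Apply Lemma 7 to the acceptance bits. They are Bernoulli with means $\frac12$ and $\frac12+s$, where $s\le2\epsilon\le\frac14$. Their $\chi^2$ divergence is $s^2/(\frac14-s^2)\le22\epsilon^2$. Hence $T^*_{\rm acc}=\Omega(N\Lambda/\epsilon^2)$. ∎

*Lower bound in Theorem 2(i).* Use the same $I$ and $\alpha_0$. Every $h_\eta$ is concave, so $P_\eta$ and $Q_\eta$ are translates of $f$. Their distance $y$ satisfies $\bar F(y)\ge\frac12-2\epsilon$. The hazard rate $1/R$ is non-decreasing and equals $2f(0)$ at zero, so $\bar F(y)\le\frac12e^{-2f(0)y}$. It follows that
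$$f(0)y\le-\tfrac12\ln(1-4\epsilon)\le4\epsilon .$$
Since $\gamma'\ge\gamma$, Lemma 4(a) and (b) allow $D=D_\gamma(4\epsilon)$. Lemma 7 gives $T^*\ge N\Lambda/(1024D_\gamma(4\epsilon))$. ∎

*Proof of Theorem 2(ii).* The upper bound follows from Theorem 1. Since $h_a$ is not concave, $h_a(\alpha_0)<h_a^*(\alpha_0)$ for some $\alpha_0\in(0,1)$. By continuity, there is $r_0\in(0,b-a]$ such that $h_\eta<h_\eta^*$ on $[\alpha_0-r_0,\alpha_0+r_0]$ for all $\eta\in I=[a,a+r_0]$.

Let $\epsilon\le r_0/4$, and fix $\eta\in I$. For all $\alpha\in[\alpha_0,\alpha_0+2\epsilon]$, the laws $g_{\eta,\alpha}$ use the same two magnitudes and differ only in their weights. Even if the magnitude is revealed, the $\chi^2$ divergence is
$$\frac{(\alpha-\alpha_0)^2}{(\alpha-q_1)(q_2-\alpha)}\le\frac{8\epsilon^2}{r_0^2}.$$
For large $N$, we have $m\ge8$ and $m=\Omega(N)$. Lemma 7 gives $T^*=\Omega(N\Lambda/\epsilon^2)$. ∎

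*Proof of Corollary 1.* Note that $N\Lambda/D_\gamma(s)=\max\{N,\Lambda\}/\rho_\gamma(s)$. If $f(1)>0$, Lemma 4(c) gives $sf(1)/f(0)\le\rho_\gamma(s)\le2s$, which proves the first claim.

For $f\propto(1-x^2)^\beta$, Lemma 4(c) gives $\rho_\gamma(s)=\Omega(s^{1+\beta})$. With $y=s/f(0)$, we also have
$$\rho_\gamma(s)\le\rho_{1/2}(s)\le\int\big(\sqrt{f(x)}-\sqrt{f(x-y)}\big)^2dx .$$
Points within $2y$ of $\pm1$ contribute $O(y^{1+\beta})$. By the mean value theorem, the remaining points contribute $O(y^2\int_y^2v^{\beta-2}dv)=O(y^{1+\beta})$. So $\rho_\gamma(s)=\Theta(s^{1+\beta})$ uniformly in $\gamma$, and Theorem 2(i) completes the proof. ∎
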